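# Exact No Free Lunch Bounds for Unitary Models of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum No Free Lunch (NFL) theorem bounds the risk of learning a Haar-random unitary on $\mathbb C^d$ from $n$ exactly known input–output pairs. We replace Haar measure by an arbitrary prior of Hausdorff dimension at most $p$, such as any distribution over a $p$-parameter circuit. For $1\le n<d$ Haar-random inputs, the pairs almost surely determine the unitary on a subspace of codimension at most $r=\min\{d-n,\lfloor (p-n^2)_+/2n\rfloor\}$. The supremum of the optimal risk over these priors is exactly the NFL bound with $n$ replaced by $d-r$, or zero if $r=0$. The matching lower bound also holds for adaptively chosen inputs and for channel hypotheses.

---

A learning algorithm generalises only to the extent that something is known about its target in advance. The *No Free Lunch* theorems [1] quantify the case in which nothing is known. Poland, Beer and Osborne [2] proved a quantum version in which the target is a Haar-random unitary. It has since been extended to entangled training states [3] and to finitely many measurements [4].

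A Haar-random unitary has $d^2$ real parameters, and the devices one hopes to learn have far fewer. For a model with $p$ parameters, statistical bounds give generalisation from a number of examples roughly linear in $p$ [5,6]. Haug and Kim [7] estimate the number of distinct training states needed from the rank of a Fisher information matrix, and support the estimate numerically. The closest general result is due to Amsel *et al.* [8], who approximate a matrix from a family with covering number $\Gamma$ using $\tilde O(\sqrt{\log\Gamma})$ adaptive products with the matrix and its transpose. Their guarantee, unlike ours, also covers targets outside the family. None of these results gives a counterpart of the exact formula of [2].

Here we find that counterpart. In the exact-data setting of [2], we compute the supremum of the optimal risk over all priors of dimension at most $p$, for every $d$, every $1\le n<d$ and every real $p\ge0$. No smoothness or algebraic structure is assumed. The answer is a staircase, which reaches the bound of [2] precisely when $p\ge 2nd-n^2$. The proof shows that any ambiguity left by the data makes their distribution invariant, at small scales, under a Heisenberg-type group. The size of this group then bounds the dimension of the prior from below.

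***Preliminaries.***—An unknown unitary $U$ on $\mathbb C^d$ is drawn from a Borel probability measure $\mu$, the *prior*. A learner who knows $\mu$ receives exact descriptions of $n$ pairs $(|\phi_j\rangle,U|\phi_j\rangle)$, where $1\le n<d$. It returns a hypothesis $V$, possibly at random. The *risk* is [2]

$$
R_U(V)=1-\int d\psi\,|\langle\psi|U^\dagger V|\psi\rangle|^2=1-\frac{d+|\operatorname{tr}U^\dagger V|^2}{d(d+1)} .\tag{1}
$$

For a channel with Kraus operators $K_a$ we use the same average infidelity, which replaces $|\operatorname{tr}U^\dagger V|^2$ by $\sum_a|\operatorname{tr}U^\dagger K_a|^2$.

Let $R_n^*(\mu)$ be the least expected risk of a learner with unitary hypotheses when the inputs are Haar-random, independently of each other and of $U$. Define the increasing sequence

$$
L_d(0)=0,\qquad L_d(s)=1-\frac{(d-s)^2+d+1}{d(d+1)}\quad(1\le s<d).\tag{2}
$$

The theorem of [2] is the lower bound $L_d(d-n)$ for the Haar prior.

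We write $\dim\mu\le p$ if $\mu$ gives probability one to a Borel set of Hausdorff dimension at most $p$. This holds whenever $U$ is a locally Lipschitz function of $p$ real parameters, however they are distributed. It also allows countable mixtures of such models, and fractal priors. The standard facts about Hausdorff dimension that we use are in [9].

***The NFL theorem in dimension $p$.***—Let $1\le n<d$ and $p\ge0$, and put

$$
r=\min\left\{d-n,\ \left\lfloor\frac{(p-n^2)_+}{2n}\right\rfloor\right\},\qquad x_+=\max\{x,0\}.\tag{3}
$$

Then

$$
\boxed{\ \sup_{\dim\mu\le p}R_n^*(\mu)=L_d(r).\ }\tag{4}
$$

We prove each direction in a stronger form.

**(a)** *Let $\dim\mu\le p$ and let the $n$ inputs be Haar-random. Almost surely, all unitaries in the support of the posterior agree on a common subspace of dimension at least $d-r$. Consequently $R_n^*(\mu)\le L_d(r)$.*

**(b)** *For every $\varepsilon>0$ there is a prior with $\dim\mu\le p$ for which every learner has expected risk at least $L_d(r)-\varepsilon$. This holds even if the learner chooses its $n$ inputs adaptively and returns an arbitrary channel.*

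Thus $n$ pairs from a $p$-dimensional model are worth at least $d-r$ pairs from the Haar model, and in general no more. Fractional dimensions do not interpolate between the steps of the staircase. The step at height $L_d(s)$ begins at $p=n^2+2ns$, which is the dimension of the manifold of orthonormal $n$-frames in $\mathbb C^{n+s}$. To hide $s$ dimensions, a model needs as many parameters as it takes to move the training states freely in $n+s$ dimensions.

The usual dimension count for random linear measurements [10,11] shows that a model unitary $V$ fitting the data has $\operatorname{rank}(V-U)\le p/2n$. It supplies neither the term $n^2$ nor a subspace common to all candidates, and both are needed for (4).

***Proof of the theorem.***—We prove (a) here, deferring one limiting argument to the supplementary material. Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm.

*The undetermined subspace.* Collect the inputs as the columns of a $d\times n$ matrix $X$. Rescaling each pair by an independent random length does not change the posterior. We may therefore assume that $X$ has the Gaussian density $\gamma(X)=\pi^{-nd}e^{-\|X\|^2}$. The data are

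$$
z=\begin{pmatrix}X\\ UX\end{pmatrix}\in\mathbb C^{2d\times n}.
$$

Let $\nu$ be the law of $z$, let $\mu_z$ be the posterior, and let $\Sigma_z$ be its support. For almost every $z$, all elements of $\Sigma_z$ fit the data. Set

$$
\mathcal K_z=\sum_{U,U'\in\Sigma_z}\operatorname{ran}(U-U'),\qquad s(z)=\dim_{\mathbb C}\mathcal K_z .
$$

This subspace is the range of $\iint(U-U')(U-U')^\dagger d\mu_z\,d\mu_z$, so it depends measurably on $z$. It is orthogonal to the $n$ linearly independent outputs, so $s(z)\le d-n$.

Fix $U_0\in\Sigma_z$. For $U\in\Sigma_z$, the normal matrix $UU_0^\dagger-\mathbb 1$ has range in $\mathcal K_z$, and hence vanishes on $\mathcal K_z^\perp$. Therefore

$$
\Sigma_z\subset\{(W\oplus\mathbb 1)U_0:\ W\text{ unitary on }\mathcal K_z\}.
$$

All these unitaries agree on $U_0^\dagger\mathcal K_z^\perp$. Let the learner return a uniformly random element $V$ of this coset. If $s(z)=0$ then $V=U$. Otherwise, as in [2],

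$$
\mathbb E\,|\operatorname{tr}U^\dagger V|^2=\int dW\,|d-s(z)+\operatorname{tr}W|^2=(d-s(z))^2+1 .
$$

The conditional risk is thus $L_d(s(z))$. Statement (a) follows once we show that, almost surely,

$$
s(z)=0\quad\text{or}\quad n^2+2n\,s(z)\le p .\tag{5}
$$

*A metric adapted to unitarity.* Put $J=\mathbb 1_d\oplus(-\mathbb 1_d)$ and

$$
\Gamma_U=\left\{\begin{pmatrix}Z\\ UZ\end{pmatrix}:Z\in\mathbb C^{d\times n}\right\}.
$$

Unitarity says that $v^\dagger Jv'=0$ for all $v,v'\in\Gamma_U$. In particular, $\nu$ is carried by $Q=\{z:z^\dagger Jz=0\}$. For $z'\in Q$ we have

$$
z^\dagger Jz''=z^\dagger Jz'+z'^\dagger Jz''+(z-z')^\dagger J(z''-z').\tag{6}
$$

Since $a^2+b^2+ab\le(a+b)^2$ for $a,b\ge0$, it follows that

$$
\varrho(z,z')=\max\{\|z-z'\|,\ \|z^\dagger Jz'\|^{1/2}\}
$$

is a metric on $Q$. It induces the usual topology and is a matrix analogue of the Korányi metric on the Heisenberg group. We write $B(z,t)$ for its closed balls and $\dim_\varrho$ for its Hausdorff dimension.

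*The data have small dimension.* Let $\mathcal U$ be a Borel set of full prior measure and dimension at most $p$. The set $N=\bigcup_{U\in\mathcal U}\Gamma_U$ has full $\nu$-measure. It is a locally Lipschitz image of $\mathbb R^{2nd}\times\mathcal U$, so its Euclidean Hausdorff dimension is at most $2nd+p$. We claim that

$$
\dim_\varrho N\le 2nd+p+n^2 .\tag{7}
$$

This is a dimension comparison of the kind known for Carnot groups [12], and it can be checked directly.

Let $E\subset Q$ have Euclidean diameter at most $\delta\le1$ and lie in a fixed bounded region. Pick $z_0\in E$, and let $\alpha(z)$ be the anti-Hermitian part of $z_0^\dagger Jz$. Then $\|\alpha(z)\|=O(\delta)$ on $E$. By (6),

$$
z^\dagger Jz'=z^\dagger Jz_0+z_0^\dagger Jz'+O(\delta^2)\qquad(z,z'\in E).
$$

Taking $z'=z$ shows that the Hermitian part of $z_0^\dagger Jz$ is $O(\delta^2)$. Hence $z^\dagger Jz'=\alpha(z')-\alpha(z)+O(\delta^2)$.

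The anti-Hermitian $n\times n$ matrices have real dimension $n^2$. Dividing the range of $\alpha$ into cubes of side $\delta^2$ therefore divides $E$ into $O(\delta^{-n^2})$ sets of $\varrho$-diameter $O(\delta)$. Applying this to each member of a Euclidean cover proves (7).

*Ambiguity produces symmetry.* Fix $z_0\in Q$ and write $m(t)=\nu(B(z_0,t))$. We magnify the data around $z_0$ by the map

$$
\beta_\delta(z)=\left(\frac{z-z_0}{\delta},\ \frac{z_0^\dagger Jz}{\delta^2}\right)\in\mathbb C^{2d\times n}\times\mathbb C^{n\times n}.
$$

The preimage in $Q$ of $\mathbb B_t=\{(h,w):\|h\|\le t,\ \|w\|\le t^2\}$ is $B(z_0,t\delta)$. For $v\in Q$ define

$$
T_v(h,w)=(h+v,\ w-h^\dagger Jv).
$$

Then $T_v^{-1}=T_{-v}$ and $T_v\mathbb B_t\subset\mathbb B_{t+\|v\|}$. If $z$ and $v$ belong to the same $\Gamma_U$, then $z_0^\dagger Jv=-(z-z_0)^\dagger Jv$. This gives the exact identity

$$
\beta_\delta(z+\delta v)=T_v\,\beta_\delta(z).\tag{8}
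$$

For a fixed target $U$, moving $z$ slightly along $\Gamma_U$ only shifts the Gaussian inputs, and barely changes their law. The magnified measure inherits this symmetry from every $U$ in the support of the posterior. Precisely, write $I_\delta(\varphi)=\int\varphi\circ\beta_\delta\,d\nu$.

**Invariance lemma.** *For $\nu$-almost every $z_0$ the following holds. If $U\in\Sigma_{z_0}$, $v\in\Gamma_U$, and $\varphi$ is continuous and supported in $\mathbb B_t$, then as $\delta\to0$,*

$$
I_\delta(\varphi\circ T_v)-I_\delta(\varphi)=o\big(m(5(t+\|v\|)\delta)\big).\tag{9}
$$

The proof is in the supplementary material. The principle that decomposing a measure along curves constrains its local structure is familiar from Alberti and Marchese [13] and, in Carnot groups, from De Philippis *et al.* [14]. We do not use their theorems.

*The symmetry group is large.* Fix such a $z_0$ with $s=s(z_0)\ge1$. A *word* is a finite composition of maps $T_v$, each with $v\in\Gamma_U$ for some $U\in\Sigma_{z_0}$. Its *length* is the sum of the norms $\|v\|$. The inverse of a word is a word of the same length. We need two kinds of words.

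First, fix $U_0\in\Sigma_{z_0}$. The space

$$
H=\sum_{U\in\Sigma_{z_0}}\Gamma_U=\Gamma_{U_0}\oplus\left\{\begin{pmatrix}0\\ Y\end{pmatrix}:\operatorname{ran}Y\subset\mathcal K_{z_0}\right\}
$$

has real dimension $2n(d+s)$, and finitely many $\Gamma_U$ span it. So each $v\in H$ with $\|v\|\le1$ is a sum of vectors from these spaces with bounded total norm. The corresponding word acts as $(h,w)\mapsto(h+v,\,w-h^\dagger Jv+b_v)$, for some matrix $b_v$.

Second, direct calculation gives

$$
T_{-v'}T_{-v}T_{v'}T_v(h,w)=(h,\ w+v'^\dagger Jv-v^\dagger Jv').\tag{10}
$$

Because $s\ge1$, there is $U_1\in\Sigma_{z_0}$ with $U_1\ne U_0$. Choose vectors $x,x'$ with $x^\dagger(\mathbb 1-U_0^\dagger U_1)x'=1$. For $a,b\in\mathbb C^n$ take

$$
v=\begin{pmatrix}x\\U_0x\end{pmatrix}a^\dagger,\qquad v'=\begin{pmatrix}x'\\U_1x'\end{pmatrix}b^\dagger .
$$

Then (10) translates $w$ by $ba^\dagger-ab^\dagger$. Given an anti-Hermitian $\alpha$, use $a=e_j$ and $b=\alpha e_j/2$ for $j=1,\dots,n$. The product of these $n$ commutators translates $w$ by $\alpha$. Thus two distinct candidates already generate all $n^2$ anti-Hermitian directions.

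Combining the two constructions, there is a constant $\ell=\ell(z_0)$ such that

$$
g_{v,\alpha}(h,w)=(h+v,\ w-h^\dagger Jv+b_v+\alpha)
$$

is a word of length at most $\ell$ whenever $v\in H$ and $\alpha=-\alpha^\dagger$ have norm at most one.

*The data have large dimension.* Fix $0<\eta<1$. Let $v$ and $\alpha$ range over maximal $3\eta$-separated and $3\eta^2$-separated subsets of their respective unit balls. This gives

$$
M\ge c\,\eta^{-D}\ \text{ words},\qquad D=2n(d+s)+2n^2,
$$

with $c>0$ independent of $\eta$. The sets $g_{v,\alpha}\mathbb B_\eta$ lie in $\mathbb B_{1+\ell}$ and are pairwise disjoint. Indeed, different values of $v$ are separated by the first coordinate. For the same $v$, an intersection would force $\|\alpha-\alpha'\|\le2\eta^2$.

Take a continuous $\varphi$ with $0\le\varphi\le1$, equal to one on $\mathbb B_{\eta/2}$ and supported in $\mathbb B_\eta$. Put $K=5(1+\ell)$. Applying (9) one letter at a time gives

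$$
I_\delta(\varphi\circ g^{-1})=I_\delta(\varphi)+o(m(K\delta))
$$

for each of our $M$ words $g$. By disjointness, the left sides sum to at most $m(K\delta)$. Hence, for all sufficiently small $\delta$,

$$
M\,m(\eta\delta/2)\le M\,I_\delta(\varphi)\le2\,m(K\delta).
$$

Iterating this inequality over a geometric sequence of scales gives

$$
\liminf_{t\to0}\frac{\log m(t)}{\log t}\ \ge\ \frac{\log(c\,\eta^{-D}/2)}{\log(2K/\eta)} .
$$

Neither $c$ nor $K$ depends on $\eta$. Letting $\eta\to0$ shows that the lower limit is at least $D$.

Suppose now that $\nu\{z:s(z)=s\}>0$ for some $s\ge1$. The last bound holds at almost every point of this set, so the mass distribution principle gives $\dim_\varrho N\ge D$. Comparing with (7),

$$
2n(d+s)+2n^2\le2nd+p+n^2 .
$$

This is (5), and (a) is proved.

For (b), we take a circuit with $n^2+2nr$ angles on $\mathbb C^{n+r}$ and mix finitely many rotated copies of it. The resulting posterior imitates Haar measure on an $r$-dimensional block. The full argument is in the supplementary material.

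***Case study: parametrised circuits.***—Any distribution over circuits with $G$ two-qubit gates, in any layout, has dimension at most $p=15G+1$. Since $L_d(r)\le2r/(d+1)$, Eq. (4) gives

$$
R_n^*(\mu)\le\frac{(p-n^2)_+}{n(d+1)} .
$$

For circuits of polynomial size, one exactly known Haar-random pair already makes the optimal risk exponentially small in the number of qubits. The risk vanishes once $(n+1)^2>p+1$.

The table evaluates (4) for two qubits, the example studied numerically in [2]. Each entry is a separate supremum over priors. The last row is the bound of [2].

| Dimension bound | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| $p<3$ | 0 | 0 | 0 |
| $3\le p<5$ | 0.30 | 0 | 0 |
| $5\le p<7$ | 0.55 | 0 | 0 |
| $7\le p<8$ | 0.70 | 0 | 0 |
| $8\le p<12$ | 0.70 | 0.30 | 0 |
| $12\le p<15$ | 0.70 | 0.55 | 0 |
| $p\ge15$ | 0.70 | 0.55 | 0.30 |

Under the Haar prior, all unitary learners that fit the data have the same average risk. In a restricted model this fails, even for hypotheses inside the model. Let $1\le j\le d-n$, and consider the identity together with all reflections $\mathbb 1-2P$, where $P$ projects onto a $j$-dimensional subspace of a fixed $\mathbb C^{n+j}\subset\mathbb C^d$. This model has dimension $2nj$. If the target is the identity, some reflection fits any $n$ pairs, and its risk is $4j(d-j)/(d(d+1))$. Yet for $2j\le n+1$, Eq. (4) gives optimal risk zero for every prior on the model.

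***Conclusions.***—We have determined how far the quantum NFL bound extends to restricted models. For $n<d$ exact training pairs, the supremum of the optimal risk over priors of dimension at most $p$ is $L_d(r)$. The original bound can be approached if and only if $p\ge2nd-n^2$, and positive risk is possible if and only if $p\ge n^2+2n$.

The result concerns the hardest prior of a given dimension, so a particular architecture may be easier. Our upper bound uses Haar-random inputs and is information-theoretic. For compact models it is stable under sufficiently small errors, as shown below, but we do not bound the precision, the number of copies or the running time required.

## Supplementary material

### Proof of the invariance lemma

We first need a form of Lebesgue's differentiation theorem that does not assume $\nu$ is doubling. For $f\in L^1(\nu)$ and $\nu$-almost every $z_0$,

$$
\int_{B(z_0,t)}|f-f(z_0)|\,d\nu=o\big(\nu(B(z_0,5t))\big)\qquad(t\to0).\tag{11}
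$$

To prove it, use the modified maximal function of Nazarov, Treil and Volberg [15], defined on $\operatorname{supp}\nu$ by

$$
f^*(z)=\sup_{0<t\le1}\frac1{\nu(B(z,5t))}\int_{B(z,t)}|f|\,d\nu .
$$

Cover $\{f^*>\lambda\}$ by balls for which the ratio exceeds $\lambda$. The $5r$-covering lemma selects a disjoint subfamily whose fivefold enlargements still cover the set. Its outer measure is therefore at most $\|f\|_1/\lambda$.

For bounded continuous $g$, the upper limit of the left side of (11), divided by $\nu(B(z_0,5t))$, is at most $(f-g)^*(z_0)+|f-g|(z_0)$. Such $g$ are dense in $L^1(\nu)$, which proves (11).

Now take a countable base of open sets $O$ in the unitary group, and put $f_O(z)=\mu_z(O)$. If $\nu_U$ denotes the law of $z$ given $U$, the definition of the posterior gives

$$
f_O\,\nu=\int_O\nu_U\,d\mu(U).\tag{12}
$$

Almost every $z_0$ lies in $\operatorname{supp}\nu$ and satisfies (11) for all the $f_O$. Fix such a point.

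Let $U_1\in\Sigma_{z_0}$ and $Z\in\mathbb C^{d\times n}$. For each $U$, let $v_U$ be the element of $\Gamma_U$ with upper block $Z$. Put $v=v_{U_1}$ and $t'=t+\|v\|$. Since $\|v_U\|=\|v\|$, all the functions $\varphi\circ T_{v_U}$ are supported in $\mathbb B_{t'}$. Given $\varepsilon>0$, uniform continuity provides a basic neighbourhood $O$ of $U_1$ such that

$$
\|\varphi\circ T_{v_U}-\varphi\circ T_v\|_\infty\le\varepsilon\qquad(U\in O).
$$

Because $U_1$ lies in the support of $\mu_{z_0}$, we have $f_O(z_0)>0$.

By (8) and the substitution $X\mapsto X-\delta Z$,

$$
\int\varphi\circ T_{v_U}\circ\beta_\delta\,d\nu_U=\int(\varphi\circ\beta_\delta)\,\frac{\gamma(X-\delta Z)}{\gamma(X)}\,d\nu_U .
$$

On the support of the integrand the ratio is $1+O(\delta)$, uniformly in $U$. Integrating over $U\in O$ and using (12), we obtain

$$
\left|\int(\varphi\circ T_v-\varphi)\circ\beta_\delta\ f_O\,d\nu\right|\le(\varepsilon+O(\delta))\int_{B(z_0,t'\delta)}f_O\,d\nu .
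$$

By (11), replacing $f_O$ by the constant $f_O(z_0)$ changes each side by $o(m(5t'\delta))$. Dividing by this positive constant gives

$$
|I_\delta(\varphi\circ T_v)-I_\delta(\varphi)|\le(\varepsilon+o(1))\,m(5t'\delta).
$$

Since $\varepsilon$ was arbitrary, (9) follows. ∎

### Priors approaching the bound

We prove (b). There is nothing to show if $r=0$. Otherwise put $k=n+r\le d$ and $q=n^2+2nr\le p$. Let $\mathcal F_j$ be the manifold of orthonormal $j$-frames in $\mathbb C^k$, with its invariant probability measure. Note that $\dim\mathcal F_n=q$.

Our targets have the form $U=W\oplus\mathbb 1_{d-k}$, and we abbreviate $R_{W\oplus\mathbb 1}$ to $R_W$. Only the component of an input in $\mathbb C^k$ is informative. By Gram–Schmidt, and by replacing redundant inputs with new ones, we may assume that the learner adaptively chooses $n$ orthonormal inputs in $\mathbb C^k$. By conditioning on its randomness, we may take it to be deterministic.

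*The Haar posterior.* Fix $X,Y\in\mathcal F_n$, and let $W$ be uniform on $\{W:WX=Y\}$. In suitable input and output bases, $U=\mathbb 1_{d-r}\oplus W'$ with $W'$ an $r\times r$ Haar unitary. Let $K_a^{(1)}$ and $K_a^{(2)}$ be the corresponding diagonal blocks of the Kraus operators of a channel $\mathcal E$. Then

$$
\mathbb E\sum_a|\operatorname{tr}U^\dagger K_a|^2=\sum_a|\operatorname{tr}K_a^{(1)}|^2+\frac1r\sum_a\|K_a^{(2)}\|^2\le(d-r)^2+1,
$$

by Cauchy–Schwarz and $\sum_aK_a^\dagger K_a=\mathbb 1$. This is the calculation of [2], written for channels. It gives

$$
\mathbb E\,R_W(\mathcal E)\ge L_d(r).\tag{13}
$$

*Removing adaptivity.* Suppose that $W=W(\theta)$ depends smoothly on a point $\theta$ of a compact manifold, distributed according to a smooth probability density $\lambda$. For $X\in\mathcal F_j$ let $\pi_X(\theta)=W(\theta)X$. On the open set where $\pi_X$ is a submersion, the coarea formula decomposes $\lambda$ as $\int\lambda_{X,Y}\,dY$. Here $\lambda_{X,Y}$ is an unnormalised measure on the regular part of the fibre $\pi_X^{-1}(Y)$, defined for every $Y$. For $j=0$ it is $\lambda$ itself.

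Let $x\perp X$ be a unit vector. Wherever $\pi_{(X,x)}$ is a submersion, so is $\pi_X$. Fubini's theorem in submersion coordinates gives, for every $X$, $Y$ and $x$,

$$
\lambda_{X,Y}\ \ge\ \int\lambda_{(X,x),(Y,y)}\,dy,\tag{14}
$$

where $y$ is uniform on the unit sphere of $Y^\perp$. Equality holds on the regular set of $\pi_{(X,x)}$, and the right side vanishes elsewhere.

The learner's hypothesis is constant on the fibre of a complete transcript, and the risk is nonnegative. Apply (14) at each of the $n$ steps, with $x$ the learner's next input. Its expected risk is then at least

$$
\inf_{X,Y\in\mathcal F_n}\ \inf_{\mathcal E}\ \int R_{W(\theta)}(\mathcal E)\,d\lambda_{X,Y}(\theta).\tag{15}
$$

*The construction.* Let $H_1,\dots,H_q$ be the matrices

$$
|a\rangle\langle a|\quad(a\le n),\qquad |a\rangle\langle b|+|b\rangle\langle a|,\quad i|a\rangle\langle b|-i|b\rangle\langle a|\quad(a\le n,\ a<b\le k).
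$$

Put $W(\theta)=\prod_je^{i\theta_jH_j}$, with $\theta$ distributed according to the uniform measure $\lambda$ on the torus $\mathbb T^q$.

At $\theta=0$ and the standard frame $X$, the differential of $\pi_X$ is invertible. Its squared Jacobian is real analytic on the connected manifold $\mathbb T^q\times\mathcal F_n$. The regular pairs $(\theta,X)$ therefore form an open set of full measure. Choose a continuous $\chi$ with compact support in this set, such that $0\le\chi\le1$ and $\iint\chi\,d\lambda\,dX\ge1-\varepsilon/2$.

For $k\times k$ unitaries $A,B$ define

$$
\Phi_{A,B}(X,Y,\mathcal E)=\int\chi(\theta,BX)\,R_{AW(\theta)B}(\mathcal E)\,d\lambda_{BX,A^\dagger Y}(\theta).
$$

This is a lower bound on the integral in (15) for the model $AW(\theta)B$. The cutoff stays away from the critical points, so the implicit function theorem shows that $\Phi$ is jointly continuous in $(A,B,X,Y,\mathcal E)$.

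Average over independent Haar-random $A$ and $B$. The result is the integral of $R_W(\mathcal E)$ against a measure on $\{W:WX=Y\}$. This measure has total mass $\iint\chi$, because $BX$ and $A^\dagger Y$ are independent uniform frames. It is also invariant under $W\mapsto SW$ whenever $SY=Y$, as the substitution $A\mapsto SA$ shows. These $S$ act transitively on the set, so the measure is a multiple of the uniform one. By (13),

$$
\iint\Phi_{A,B}(X,Y,\mathcal E)\,dA\,dB\ge L_d(r)-\varepsilon/2\qquad\text{for all }X,Y,\mathcal E .
$$

All the variables range over compact sets, so a Riemann sum approximates this average uniformly. There are thus finitely many pairs $(A_i,B_i)$ and probabilities $w_i$ with

$$
\sum_iw_i\,\Phi_{A_i,B_i}(X,Y,\mathcal E)\ge L_d(r)-\varepsilon\qquad\text{for all }X,Y,\mathcal E .
$$

Let $\mu$ be the law of $A_iW(\theta)B_i\oplus\mathbb 1_{d-k}$, with $i$ drawn from $(w_i)$ and $\theta$ uniform. Then $\dim\mu\le q\le p$. Applying (15) to the disjoint union of the tori proves (b). ∎

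### Finite precision and unknown phases

For compact models, the upper bound can be made independent of the prior and tolerant of small errors.

*Let $\mathcal U$ be a compact set of unitaries of Hausdorff dimension at most $p$, and let $\varepsilon>0$. There are $\sigma>0$ and a learner whose expected risk from $n$ Haar-random pairs is at most $L_d(r)+\varepsilon$ for every $U\in\mathcal U$, even if the data matrix is perturbed arbitrarily by at most $\sigma$ in norm.*

Use unit input vectors, and fix a closed Euclidean ball containing all possible data matrices in its interior. Consider the convex set of continuous maps $\mathcal A$ from this ball to the compact convex set of mixtures of unitary channels. The expected risk $F(\mu,\mathcal A)$ is affine in each argument. It is continuous in $\mu$ for the weak topology and in $\mathcal A$ for the uniform topology.

For each prior $\mu$ on $\mathcal U$, the learner from (a) can be approximated in $L^1$ by such maps: approximate it by a continuous matrix-valued map, then project onto the convex set. Hence $\inf_{\mathcal A}F(\mu,\mathcal A)\le L_d(r)$. The priors on $\mathcal U$ form a compact convex set, so Sion's minimax theorem [16] gives

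$$
\inf_{\mathcal A}\max_\mu F(\mu,\mathcal A)=\max_\mu\inf_{\mathcal A}F(\mu,\mathcal A)\le L_d(r).
$$

Choose $\mathcal A$ within $\varepsilon/2$ of the infimum. Its uniform continuity supplies $\sigma$. ∎

Finally, suppose that the pairs are given as density matrices, so that their phases are lost. Haar-random inputs almost surely have nonzero overlaps, and these overlaps fix the relative phases of the outputs. The learner can therefore form the data $(X,e^{i\vartheta}UX)$ with $\vartheta$ uniform and independent of $U$ and $X$. The law of $e^{i\vartheta}U$ has dimension at most $p+1$, and the risk does not depend on $\vartheta$. So the upper bound in (4) holds in this setting with $p$ replaced by $p+1$.

## References

[1] D. H. Wolpert and W. G. Macready, *No free lunch theorems for optimization*, IEEE Trans. Evol. Comput. **1**, 67 (1997).

[2] K. Poland, K. Beer and T. J. Osborne, *No free lunch for quantum machine learning*, arXiv:2003.14103.

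[3] K. Sharma, M. Cerezo, Z. Holmes, L. Cincio, A. Sornborger and P. J. Coles, *Reformulation of the no-free-lunch theorem for entangled datasets*, Phys. Rev. Lett. **128**, 070501 (2022).

[4] X. Wang, Y. Du, Z. Tu, Y. Luo, X. Yuan and D. Tao, *Transition role of entangled data in quantum machine learning*, arXiv:2306.03481.

[5] M. C. Caro *et al.*, *Generalization in quantum machine learning from few training data*, Nat. Commun. **13**, 4919 (2022).

[6] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, *Learning quantum states and unitaries of bounded gate complexity*, arXiv:2310.19882.

[7] T. Haug and M. S. Kim, *Generalization of quantum machine learning models using quantum Fisher information metric*, arXiv:2303.13462.

[8] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson, *Query efficient structured matrix learning*, arXiv:2507.19290.

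[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge University Press, 1995).

[10] T. Sauer, J. A. Yorke and M. Casdagli, *Embedology*, J. Stat. Phys. **65**, 579 (1991).

[11] K. Barański, Y. Gutman and A. Śpiewak, *A probabilistic Takens theorem*, Nonlinearity **33**, 4940 (2020).

[12] Z. M. Balogh, J. T. Tyson and B. Warhurst, *Sub-Riemannian vs. Euclidean dimension comparison and fractal geometry on Carnot groups*, Adv. Math. **220**, 560 (2009).

[13] G. Alberti and A. Marchese, *On the differentiability of Lipschitz functions with respect to measures in the Euclidean space*, Geom. Funct. Anal. **26**, 1 (2016).

[14] G. De Philippis, A. Marchese, A. Merlo, A. Pinamonti and F. Rindler, *On the converse of Pansu's theorem*, arXiv preprint (2022).

[15] F. Nazarov, S. Treil and A. Volberg, *Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces*, Int. Math. Res. Not. **1998**, 463.

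[16] M. Sion, *On general minimax theorems*, Pacific J. Math. **8**, 171 (1958).
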